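\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\R{\mathbb{R}}
\def\B{\mathbb{B}}
\def\S{\mathbb{S}}
\def\E{\mathbb{E}}
\def\cP{\mathcal{P}}
\def\cK{\mathcal{K}}
\def\cC{\mathcal{C}}
\def\cT{\mathcal{T}}
\def\ii{\mathsf{i}}
\def\ee{\mathrm{e}}
\def\dd{\,\mathrm{d}}
\def\eps{\varepsilon}
\allowdisplaybreaks

\title{\bf Rudin Extensions on Product Spaces with Prescribed Margins, and a Converse to the Devinatz--Eskin Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continuous isotropic correlation function on a ball always extends to the surrounding Euclidean space, and is called determinate when the extension is unique. Porcu, Feng, Emery and Peron obtained extension theorems for multiradial functions on a ball cross a Euclidean space or a sphere, and left the product of two balls as an open problem.

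We consider any finite product of balls, Euclidean spaces and spheres, and prescribe one margin on each factor. We prove that all continuous multiradial correlation functions with these margins extend if and only if at most one margin is indeterminate. When two or more margins are indeterminate, the extendable functions are nowhere dense among those with the given margins. Each of them is a uniform limit of functions that have the same margins and cannot be extended from any neighborhood of the origin. The same proof shows that the sufficient condition of Devinatz and Eskin on rectangles is the weakest possible condition on the margins. Applications to random fields on a ball cross a bounded time interval are given.
\end{abstract}

\section{Introduction}

\subsection{Extension Problems}

\cite{krein} proved that a continuous positive definite function on an interval extends to the real line. The analogous statement fails on squares, as shown by \cite{calderon} for the lattice and by \cite{rudin63} for the plane. Both arguments rest on the existence of nonnegative polynomials that are not sums of squares. Radial symmetry restores the extension property on balls of any dimension \citep{rudin70,nussbaum}. For general domains, \cite{jorgensen} relate extendability to the existence of commuting selfadjoint extensions of certain operators.

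Space-time statistics leads to functions on product spaces that are radial in each factor, termed multiradial. Let $\B_d$ be the open ball of radius $1/2$ centered at the origin of $\R^d$, and let $\S^{d}$ be the unit sphere of $\R^{d+1}$. The main theorem of \citet[Theorem 3]{pfep} extends continuous multiradial positive definite functions from $\B_d\times\S^{d'}$ to $\R^d\times\S^{d'}$ and, under an integrability assumption, from $\B_d\times\R^{d'}$ to $\R^d\times\R^{d'}$. Cylinders of the latter type are also treated, without integrability, by \cite{friedrich}. These results allow a single ball among the factors. \cite{pfep} pose the case $\B_d\times\B_{d'}$ as an open problem, and also raise the question of uniqueness in higher dimensions.

\subsection{The Role of the Margins}

The margins of a function on a product space are obtained by setting all the arguments but one equal to zero. For a space-time correlation function they are the purely spatial and the purely temporal correlations, which are often modeled first.

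The work closest to ours concerns rectangles of $\R^2$. \cite{devinatz} proved that a continuous positive definite function on a rectangle extends to the plane if each of its two margins has a unique extension to the line. \cite{eskin} showed that one such margin is enough. Rudin's counterexample shows that some assumption is needed, but it gives no control of the margins. It does not tell, for instance, whether exponential margins force extendability. We know of no earlier converse to the Devinatz--Eskin theorem.

\subsection{Our Contribution}

We determine exactly which margins guarantee a Rudin extension. Take a finite product of balls, Euclidean spaces and spheres of arbitrary dimensions, and a continuous isotropic correlation function on each factor. Call such a function indeterminate if its factor is a ball and it has more than one isotropic extension. Theorem \ref{main} gives the following trichotomy for the class of continuous multiradial correlation functions with these margins.
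\begin{itemize}
\item With no indeterminate margin, every member has exactly one extension.
\item With one indeterminate margin, every member has an extension, not always unique.
\item With two or more, the members having no extension form an open and dense subset for the uniform norm. Some of them cannot be extended from any neighborhood of the origin.
\end{itemize}
The first two statements are multiradial versions of the theorems of Devinatz and Eskin. They contain both parts of the main theorem of \cite{pfep}, with no integrability assumption. The third statement is our main contribution. It answers the problem on $\B_d\times\B_{d'}$ in the negative for all $d$ and $d'$, and it does so for \emph{every} pair of indeterminate margins, including all Mat\'ern and all compactly supported models. Its proof also gives the converse to the Devinatz--Eskin theorem on rectangles, without any symmetry assumption (Theorem \ref{rect}).

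Section \ref{sec2} fixes the notation. Section \ref{sec3} characterizes indeterminate margins and builds the perturbation on which our counterexamples rely. Section \ref{sec4} proves the main theorem. Section \ref{sec5} applies it to space-time random fields.

\section{Background and Notation}\label{sec2}

\subsection{Schoenberg Classes on Products}

Throughout, $X=X_1\times\cdots\times X_n$, where each \emph{factor} $X_i$ is one of $\B_{d_i}$, $\R^{d_i}$, $\S^{d_i}$, with $d_i\ge1$. Its distance $\rho_i$ is Euclidean in the first two cases and geodesic in the third. The range $I_i$ of $\rho_i$ is $[0,1)$, $[0,\infty)$ or $[0,\pi]$, respectively, and $I=I_1\times\cdots\times I_n$. Balls of other radii reduce to $\B_{d_i}$ by rescaling. We write $\widetilde X$ for the product in which each ball $\B_{d_i}$ is replaced by $\R^{d_i}$.

Let $\cK(X)$ be the convex cone of continuous functions $\varphi:I\to\R$ for which the kernel
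\[
(p,q)\longmapsto\varphi\big(\rho_1(p_1,q_1),\dots,\rho_n(p_n,q_n)\big),\qquad p,q\in X,
\]
is positive definite, meaning that all its finite Gram matrices are positive semidefinite. Such functions satisfy $|\varphi|\le\varphi(0)$. The class $\cP(X)$ of multiradial correlation functions consists of those with $\varphi(0)=1$. An \emph{extension} of $\varphi\in\cP(X)$ is a member of $\cP(\widetilde X)$ that equals $\varphi$ on $I$.

The $i$th \emph{margin} of $\varphi$ is the function $x_i\mapsto\varphi(0,\dots,0,x_i,0,\dots,0)$. Given $f_i\in\cP(X_i)$, we put
\[
\cC(f_1,\dots,f_n)=\{\varphi\in\cP(X):\ \text{the $i$th margin of $\varphi$ is $f_i$ for every $i$}\}.
\]
This convex set contains the product $\prod_if_i(x_i)$ and is complete for the uniform norm $\|\cdot\|_\infty$ on $I$.

Let $\eta$ be uniformly distributed on the unit sphere of $\R^d$, and define the even function $\Omega_d$ by
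\begin{equation}\label{Omega}
\Omega_d(u\|p\|)=\E\,\ee^{\ii u\langle p,\eta\rangle},\qquad u\in\R,\ p\in\R^d.
\end{equation}
If $X_i$ is a ball or a Euclidean space, set $\Sigma_i=[0,\infty)$ and $\omega_i(x,u)=\Omega_{d_i}(xu)$. Then
\begin{equation}\label{lip}
|\omega_i(x,u)-\omega_i(x,u')|\le x\,|u-u'|.
\end{equation}
If $X_i$ is a sphere, set $\Sigma_i=\mathbb N_0$, and let $\omega_i(x,u)$ be the Gegenbauer polynomial of degree $u$ and order $(d_i-1)/2$ at $\cos x$, normalized to equal one at $x=0$. For $d_i=1$ this means $\cos(ux)$. In all cases $|\omega_i|\le1$, $\omega_i(0,u)=1$, and $\omega_i(\cdot,u)$ is positive definite on the $i$th factor of $\widetilde X$.

The \emph{transform} of a finite signed measure $H$ on $\Sigma=\Sigma_1\times\cdots\times\Sigma_n$ is
\[
\widehat H(x)=\int\prod_{i=1}^n\omega_i(x_i,u_i)\dd H(u).
\]
When all the factors are balls, we use the same formula for measures on $\R^n$. A \emph{spectral measure} of $\varphi\in\cK(X)$ is a finite nonnegative measure $H$ on $\Sigma$ with $\widehat H=\varphi$ on $I$. The marginals of $H$ are then spectral measures of the margins of $\varphi$, and $\widehat H\in\cK(\widetilde X)$ by the Schur product theorem.

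\subsection{Rudin's Extension and Determinacy}

For a single factor we rely on the following classical results.

\begin{theorem}[\citealp{schoenberg38,schoenberg42,krein,rudin70}]\label{classical}
Let $Y$ be one of $\B_d$, $\R^d$, $\S^d$. Every $f\in\cK(Y)$ has a spectral measure. It is unique if $Y=\R^d$ or $Y=\S^d$.
\end{theorem}

We call $f\in\cK(Y)$ \emph{determinate} if it has exactly one spectral measure, and \emph{indeterminate} otherwise. Indeterminacy can only occur on a ball, where it means that the isotropic extension is not unique.

\begin{lemma}\label{basic}
In (a) and (b), let $f\in\cK(Y)$ be determinate with spectral measure $\mu$, and let $C>0$.

(a). If $g$ and $Cf-g$ belong to $\cK(Y)$, then $g$ is determinate and its spectral measure is at most $C\mu$.

(b). If a signed measure $\sigma$ satisfies $|\sigma|\le C\mu$ and $\widehat\sigma\in\cK(Y)$, then $\sigma\ge0$. In particular, $\sigma=0$ if $\widehat\sigma$ is the zero element of $\cK(Y)$.

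(c). A pointwise limit of a sequence of members of $\cC(f_1,\dots,f_n)$ having spectral measures has a spectral measure.
\end{lemma}

\begin{proof}
(a). Fix a spectral measure $\nu'$ of $Cf-g$. Every spectral measure $\nu$ of $g$ satisfies $\nu+\nu'=C\mu$.

(b). Let $\nu$ be a spectral measure of $\widehat\sigma$. Then $\nu+(C\mu-\sigma)$ is a spectral measure of $Cf$. It equals $C\mu$, so $\sigma=\nu$.

(c). Let $H_k$ be the spectral measures in question. If $X_i$ is not a ball, the $i$th marginal of $H_k$ does not depend on $k$. If $X_i$ is a ball, this marginal is the law of $\|\xi_k\|$, for a random vector $\xi_k$ whose characteristic function equals $f_i(\|p\|)$ for $\|p\|<1$. These characteristic functions are equicontinuous at the origin, so $(\xi_k)$ is tight. Hence $(H_k)$ is tight. Since the functions $\omega_i(x,\cdot)$ are bounded and continuous, any weak limit point of $(H_k)$ is a spectral measure of the limit.
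\end{proof}

\subsection{Turning Bands for Signed Measures}

The Turning Bands operator of \cite{matheron} sends a continuous function $g$ on $[0,1)$ to $T_dg(x)=\E\,g(x|\langle e,\eta\rangle|)$, with $e$ a unit vector of $\R^d$. It maps $x\mapsto\cos(xu)$ to $x\mapsto\Omega_d(xu)$, and $T_1$ is the identity. For $d\ge2$ there is a constant $c_d>0$ such that
\[
y^{(d-2)/2}\,T_dg(\sqrt y)=c_d\int_0^y(y-z)^{(d-3)/2}\,\frac{g(\sqrt z)}{\sqrt z}\dd z,\qquad0<y<1.
\]
The right-hand side is a multiple of a Riemann--Liouville integral of order $(d-1)/2$. Two such integrations give a primitive of order $d-1$, so $T_d$ is injective.

Let $\cT_k$ be the complex linear span of the functions $u\mapsto\ee^{\ii\langle x,u\rangle}$ on $\R^k$, with $x\in(-1/2,1/2)^k$. Its members are entire functions. We say that a finite signed measure $\tau$ on $\R^k$ is \emph{$\cT$-positive} if
\[
\int|G|^2\dd\tau\ge0\qquad\text{for all }G\in\cT_k.
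\]
For a measure $\mu$ on $[0,\infty)$, let $\mu^\circ$ be the average of $\mu$ and its reflection about the origin. The two measures have the same transform.

\begin{lemma}\label{tb}
(a). If $\mu$ is a spectral measure of $f\in\cP(\B_d)$, the Fourier transform of $\mu^\circ$ on $(-1,1)$ depends on $f$ only. Hence so does
\[
\|G\|_f^2:=\int|G|^2\dd\mu^\circ,\qquad G\in\cT_1.
\]
(b). If $\tau$ is $\cT$-positive on $\R^k$, then $\widehat\tau\in\cK(\B_{d_1}\times\cdots\times\B_{d_k})$ for any choice of the dimensions.
\end{lemma}

\begin{proof}
(a). This Fourier transform is even, and the injective operator $T_d$ maps its restriction to $[0,1)$ to $f$.

(b). Take points $p_j=(p_{j1},\dots,p_{jk})$ in the product and real numbers $c_j$. Let $\eta_1,\dots,\eta_k$ be independent uniform directions. By (\ref{Omega}), the quadratic form of $\widehat\tau$ at these points equals
\[
\E\int\Big|\sum_jc_j\exp\Big(\ii\sum_{i=1}^ku_i\langle p_{ji},\eta_i\rangle\Big)\Big|^2\dd\tau(u).
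\]
It is nonnegative because $|\langle p_{ji},\eta_i\rangle|<1/2$.
\end{proof}

\section{Indeterminate Margins and Signed Spectra}\label{sec3}

An indeterminate margin controls the local behavior of the functions in $\cT_1$. We first make this precise. We then use two such margins to build a $\cT$-positive measure that gives a negative integral to a nonnegative polynomial. Standard facts on Hardy spaces of the upper half-plane can be found in \citet[Chapter II]{garnett}.

\subsection{A Characterization of Indeterminacy}

An \emph{admissible weight} is a continuous function $w:\R\to(0,\infty)$ with
\[
\int_\R\frac{|\log w(u)|}{1+u^2}\dd u<\infty\qquad\text{and}\qquad\int_\R|u|^kw(u)\dd u<\infty,\quad k=0,1,2,\dots
\]
The next two results belong in substance to Krein's theory on the line. Their proofs use the Cauchy transform and outer function arguments that are classical in the moment problem and in weighted approximation; see \cite{koosis}. We give them in full, in the form needed later.

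\begin{theorem}\label{indet}
For $f\in\cP(\B_d)$, the following are equivalent.

(a). The function $f$ is indeterminate.

(b). There is an admissible weight $w$ with $\int_\R|G|^2w\dd u\le\|G\|_f^2$ for all $G\in\cT_1$.

(c). Some spectral measure of $f$ dominates $m(u)\dd u$, where $m\ge0$ and $\int_0^\infty\frac{\log m(u)}{1+u^2}\dd u>-\infty$.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Let $\mu_1\ne\mu_2$ be spectral measures of $f$, and put $\sigma=\mu_1^\circ-\mu_2^\circ$. By Lemma \ref{tb}(a), $\int\ee^{\ii xu}\dd\sigma(u)=0$ for $|x|<1$. Define $S(z)=\int(u-z)^{-1}\dd\sigma(u)$ for nonreal $z$. The identity
\[
\frac{\ee^{\ii xu}-\ee^{\ii xz}}{u-z}=\ii\int_0^x\ee^{\ii su}\ee^{\ii(x-s)z}\dd s
\]
shows that $\int\frac{G(u)-G(z)}{u-z}\dd\sigma(u)=0$ for $G\in\cT_1$. Since $\mu_1^\circ$ and $\mu_2^\circ$ are probability measures, we get
\begin{equation}\label{riesz}
|S(z)G(z)|=\Big|\int\frac{G(u)}{u-z}\dd\sigma(u)\Big|\le\frac{2\|G\|_f}{|\operatorname{Im}z|}.
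\end{equation}
As $\sigma$ is real and nonzero, $S(\bar z)=\overline{S(z)}$, and $S$ does not vanish identically in the upper half-plane. Also $|S(z)|\le2$ for $\operatorname{Im}z\ge1$. Thus $z\mapsto S(z+\ii)$ is a nonzero bounded analytic function on the upper half-plane. Consequently
\[
k(s):=\log\frac{2}{|S(s+\ii)|}\ge0\qquad\text{satisfies}\qquad\int_\R\frac{k(s)}{1+s^2}\dd s<\infty.
\]
Let $G\ne0$. By (\ref{riesz}), $\|G\|_f>0$ and $\log|G(s\pm\ii)|\le\log\|G\|_f+k(s)$. The function $\log|G|$ is subharmonic and bounded above on the strip $|\operatorname{Im}z|\le1$. It is therefore at most the Poisson integral of its boundary values, which gives
\[
|G(u)|\le\|G\|_f\,\ee^{K(u)},\qquad K(u):=\int_\R\frac{k(s)}{2\cosh(\pi(u-s)/2)}\dd s,\qquad u\in\R.
\]
The function $K$ is finite, continuous and nonnegative. Moreover $K(u)/(1+u^2)$ is integrable, by Fubini's theorem and the inequality $1+s^2\le2(1+u^2)(1+(u-s)^2)$. Since $\int_\R\ee^{-\sqrt{|u|}}\dd u=4$, the weight $w(u)=\frac14\exp(-2K(u)-\sqrt{|u|})$ has the required properties.

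(b)$\Rightarrow$(c). Let $\mu$ be a spectral measure of $f$. The measure $\mu^\circ-w\dd u$ is $\cT$-positive. By Lemma \ref{tb}(b) and Theorem \ref{classical}, its transform has a spectral measure $\nu$. Then $\nu+(w(u)+w(-u))\dd u$, on $[0,\infty)$, is a spectral measure of $f$.

(c)$\Rightarrow$(a). Let $\mu$ be the measure in (c). Let $V\in H^1$ be the outer function with $|V(u)|=m(|u|)$ and $V(\ii)>0$. By uniqueness of $V$, we have $V(-u)=\overline{V(u)}$ almost everywhere. Hence $m_0(u)=\operatorname{Re}(\ee^{\ii u}V(u))$ is even, and $|m_0|\le m$ almost everywhere on $[0,\infty)$. The function $F(x)=\int\ee^{\ii(x+1)u}V(u)\dd u$ vanishes for $x\ge-1$, but not identically. The Fourier transform of $m_0$ is $\frac12(F(x)+\overline{F(-x)})$, so it vanishes on $[-1,1]$, but not identically. Applying $T_d$, we see that $\mu\pm m_0\dd u$, on $[0,\infty)$, are distinct spectral measures of $f$.
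\end{proof}

\begin{lemma}\label{eval}
For an admissible weight $w$ and $R>0$, there is a constant $C$ such that
\[
\sup_{z\in\mathbb C,\ |z|\le R}|G(z)|^2\le C\int_\R|G|^2w\dd u,\qquad G\in\cT_1.
\]
\end{lemma}

\begin{proof}
Let $W\in H^2$ be outer with $|W|^2=w$ on $\R$. As $\log w$ is continuous, its Poisson integral $2\log|W|$ is continuous up to the real line. So $1/W$ is bounded on bounded subsets of the upper half-plane. The function $\ee^{\ii z/2}G(z)$ is bounded on that half-plane. Hence $\ee^{\ii z/2}GW\in H^2$, and
\[
|\ee^{\ii z/2}G(z)W(z)|^2\le\frac1{4\pi\operatorname{Im}z}\int_\R|G|^2w\dd u,\qquad\operatorname{Im}z>0.
\]
The same applies to $\overline{G(\bar z)}\in\cT_1$. On the circle $|z|=R+1$ we obtain
\[
|G(z)|\le C'\,|\operatorname{Im}z|^{-1/2}\Big(\int_\R|G|^2w\dd u\Big)^{1/2}.
\]
The function $|\operatorname{Im}z|^{-1/2}$ is integrable on this circle, and Cauchy's formula concludes the proof.
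\end{proof}

\subsection{A Perturbation with No Local Extension}

The polynomial of \cite{motzkin},
\[
M(s,t)=s^4t^2+s^2t^4-3s^2t^2+1,
\]
is nonnegative on $\R^2$ and is not a sum of squares of real polynomials. The sums of squares of real polynomials of degree at most $3$ form a closed convex cone in the space of polynomials of degree at most $6$ \citep[Chapter 13]{schmudgen17}. We separate $M$ from this cone, an idea used by \cite{rudin63} for the extension problem, and by \cite{bcj} and \cite{schmudgen79} for the moment problem.

This gives a linear functional that is nonnegative on the cone and negative at $M$. After adding a small multiple of the integral over $[0,1]^2$, it is strictly positive on nonzero squares and still negative at $M$. Point evaluations span the dual space. We can therefore fix a finitely supported signed measure $\ell$ on $\R^2$ with
\begin{equation}\label{ell}
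\int M\dd\ell<0,\qquad\int|J|^2\dd\ell>0\quad\text{for all complex polynomials $J\ne0$ of degree at most $3$.}
\end{equation}
Let $\ell_\eps$ be the image of $\ell$ under $(s,t)\mapsto(\eps s,\eps t)$. The next lemma compares two orders of magnitude. A correction of order $\eps^8$ makes $\ell_\eps$ $\cT$-positive, while the rescaled Motzkin polynomial only grows like $\eps^{-6}$.

\begin{lemma}\label{seed}
Let $w_1,w_2$ be admissible weights. There is $A>0$ such that
\[
\tau_\eps=\ell_\eps+A\,\eps^8\,w_1(u)w_2(v)\dd u\dd v
\]
is $\cT$-positive for all $0<\eps\le1$. If $Q$ is a real polynomial with $Q(0,0)>0$, then
\[
\int Q(u,v)\,M(u/\eps,v/\eps)\dd\tau_\eps(u,v)<0\qquad\text{for all sufficiently small }\eps.
\]
\end{lemma}

\begin{proof}
Let $G\in\cT_2$ and $N^2=\iint|G(u,v)|^2w_1(u)w_2(v)\dd u\dd v$. The constants below depend neither on $G$ nor on $\eps$. Lemma \ref{eval}, applied in each variable in turn, bounds $G$ by a multiple of $N$ on any fixed bidisc. By Cauchy's estimates, the same holds for its derivatives of order four.

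Write $G(\eps s,\eps t)=J(s,t)+E(s,t)$, where $J$ is the Taylor polynomial of order $3$ at the origin. Then $|E|\le C\eps^4N$ on the support of $\ell$. By (\ref{ell}), $\|J\|_\ell=(\int|J|^2\dd\ell)^{1/2}$ is a norm on the polynomials of degree at most $3$. Hence $|J|\le C\|J\|_\ell$ on the support of $\ell$. It follows that
\[
\int|G|^2\dd\ell_\eps=\int|J+E|^2\dd\ell\ge\|J\|_\ell^2-2C_1\eps^4N\|J\|_\ell-C_2\eps^8N^2\ge-(C_1^2+C_2)\,\eps^8N^2.
\]
The first assertion holds with $A=C_1^2+C_2$.

For the second, the contribution of $\ell_\eps$ is $\int Q(\eps s,\eps t)M(s,t)\dd\ell$, which tends to $Q(0,0)\int M\dd\ell<0$. The other contribution is $O(\eps^2)$, because $0\le M(u/\eps,v/\eps)\le\eps^{-6}(1+u^2+v^2)^3$ and the weights have moments of all orders.
\end{proof}

A negative integral of this kind rules out even a local extension.

\begin{lemma}\label{test}
Let $P$ be a polynomial in $u^2$ and $v^2$ that is nonnegative for $(u,v)\in\R^2$. Let $\gamma$ be a finite signed measure on $\R^2$ with $\int P\dd|\gamma|<\infty$ and $\int P\dd\gamma<0$. Then no positive definite function on $\R^{d_1}\times\R^{d_2}$ coincides with $(p,q)\mapsto\widehat\gamma(\|p\|,\|q\|)$ on a neighborhood of the origin.
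\end{lemma}

\begin{proof}
Let $\eta_1,\eta_2$ be independent uniform directions in $\R^{d_1}$ and $\R^{d_2}$. Let $\Gamma$ be the image of the product of $\gamma$ with the law of $(\eta_1,\eta_2)$ under $(u,v,\eta_1,\eta_2)\mapsto(u\eta_1,v\eta_2)$. The Fourier transform of $\Gamma$ is $\widehat\gamma(\|p\|,\|q\|)$. The function $P^*(\xi_1,\xi_2)=P(\|\xi_1\|,\|\xi_2\|)$ is a nonnegative polynomial, integrable for $|\Gamma|$, and $\int P^*\dd\Gamma=\int P\dd\gamma<0$.

Suppose that a positive definite function as in the statement exists. It is continuous at the origin, hence everywhere. By Bochner's theorem, it is the Fourier transform of a finite measure $\Lambda\ge0$. Choose $\kappa\ge0$ with $\kappa(0)=1$ that is the Fourier transform of a smooth compactly supported function. Then $P^*(\xi)\kappa(s\xi)$ is the Fourier transform of a smooth function whose support shrinks to the origin as $s\downarrow0$. For small $s$, Fubini's theorem gives
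\[
\int P^*(\xi)\kappa(s\xi)\dd\Gamma(\xi)=\int P^*(\xi)\kappa(s\xi)\dd\Lambda(\xi)\ge0.
\]
By dominated convergence, the left-hand side tends to $\int P^*\dd\Gamma<0$, a contradiction.
\end{proof}

\section{The Extension Problem with Prescribed Margins}\label{sec4}

We can now state and prove the main result.

\begin{theorem}\label{main}
Let $X=X_1\times\cdots\times X_n$ be a product of balls, Euclidean spaces and spheres. Let $f_i\in\cP(X_i)$ for $i=1,\dots,n$, and let $\cC=\cC(f_1,\dots,f_n)$.

(a). If all the $f_i$ are determinate, every member of $\cC$ has exactly one extension.

(b). If exactly one $f_i$ is indeterminate, every member of $\cC$ has an extension, and some member has infinitely many.

(c). Suppose that at least two of the $f_i$, say $f_1$ and $f_2$, are indeterminate. Then the extendable members form a nonempty, closed and nowhere dense subset of $(\cC,\|\cdot\|_\infty)$. Each of them is a uniform limit of functions $\varphi^*\in\cC$ with the following property: no positive definite function on $\R^{d_1}\times\R^{d_2}$, multiradial or not, coincides with $\varphi^*(\|p\|,\|q\|,0,\dots,0)$ on a neighborhood of the origin.

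In particular, all members of $\cC$ are extendable if and only if at most one $f_i$ is indeterminate.
\end{theorem}

\begin{proof}[Proof of (a) and (b)]
We prove by induction on $n$ that $\varphi\in\cK(X)$ has a spectral measure if at most one of its margins is indeterminate, and only one if none is. For $n=1$ this is Theorem \ref{classical} and the definition of determinacy.

Let $n\ge2$. We may assume that $\varphi(0)=1$ and, after reordering the factors, that the first margin $f_1$ is determinate, with spectral measure $\mu$. Write $X'$, $I'$ and $\Sigma'$ for the products over $i\ge2$, and write $\varphi=\varphi(x,y)$ with $y\in I'$.

\smallskip\noindent\emph{Step 1: a partial spectral decomposition.}
Take points $q_j\in X'$ and real numbers $c_j$, and let $y_{jl}\in I'$ be the vector of distances between $q_j$ and $q_l$. Testing $\varphi$ on product configurations gives
\begin{equation}\label{slice}
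\sum_{j,l}c_jc_l\,\varphi(\cdot,y_{jl})\in\cK(X_1).
\end{equation}
With two points, we get $f_1\pm\varphi(\cdot,y)\in\cK(X_1)$ for all $y\in I'$. By Lemma \ref{basic}(a), the spectral measure of $f_1+\varphi(\cdot,y)$ is at most $2\mu$. Subtracting $\mu$ from it, we obtain a signed measure $\mu_y$ with
\[
|\mu_y|\le\mu,\qquad\widehat{\mu}_y=\varphi(\cdot,y)\ \text{on }I_1.
\]
By Lemma \ref{basic}(b), these properties characterize $\mu_y$, so that $\mu_0=\mu$. The same lemma and (\ref{slice}) give $\sum_{j,l}c_jc_l\,\mu_{y_{jl}}\ge0$. Hence, for each Borel set $B\subset\Sigma_1$, the function $\varphi_B(y)=\mu_y(B)$ defines a positive definite kernel on $X'$, and
\begin{equation}\label{split}
\varphi_B+\varphi_{\Sigma_1\setminus B}=\varphi(0,\cdot).
\end{equation}

To check continuity, let $y,y'\in I'$, and let $z$ have components $|y_i-y_i'|$. On a diameter, a line or a great circle of each factor, we can place three points with mutual distances $y_i$, $y_i'$ and $z_i$. The Cauchy--Schwarz inequality and (\ref{split}) yield
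\[
|\varphi_B(y)-\varphi_B(y')|^2\le2\varphi_B(0)\big(\varphi_B(0)-\varphi_B(z)\big)\le2\big(1-\varphi(0,z)\big).
\]
So $\varphi_B\in\cK(X')$. By (\ref{split}) and Lemma \ref{basic}(a), a margin of $\varphi_B$ is determinate whenever the corresponding margin of $\varphi$ is. By induction, $\varphi_B$ has a spectral measure $H_B$ on $\Sigma'$, whose total mass is $\mu(B)$.

\smallskip\noindent\emph{Step 2: existence.}
For $k\ge1$, let $B$ run through those sets $\Sigma_1\cap[j/k,(j+1)/k)$, $j\ge0$, that have $\mu(B)>0$, and put
\[
H_k=\sum_B\frac{\mu|_B}{\mu(B)}\otimes H_B.
\]
The first marginal of $H_k$ is $\mu$, and $\widehat H_k(0,y)=\sum_B\mu_y(B)=\varphi(0,y)$. Thus $\widehat H_k$ has the same margins as $\varphi$. If $\overline\omega_B(x)$ denotes the $\mu$-average of $\omega_1(x,\cdot)$ over $B$, then
\[
|\widehat H_k(x,y)-\varphi(x,y)|=\Big|\sum_B\int_B\big(\overline\omega_B(x)-\omega_1(x,u)\big)\dd\mu_y(u)\Big|\le\frac xk.
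\]
Here we used (\ref{lip}); if $X_1$ is a sphere, each $B$ is a single point and the difference is zero. By Lemma \ref{basic}(c), $\varphi$ has a spectral measure.

\smallskip\noindent\emph{Step 3: uniqueness.}
Suppose that all margins are determinate, and let $H$ be a spectral measure of $\varphi$. Its first marginal is $\mu$. The signed measure
\[
B\longmapsto\int_{B\times\Sigma'}\prod_{i\ge2}\omega_i(y_i,u_i)\dd H(u)
\]
has the two properties that characterize $\mu_y$. Hence $H(B\times\cdot)$ is a spectral measure of $\varphi_B$. By induction it equals $H_B$, and this determines $H$. The induction is complete.

\smallskip
On $\widetilde X$ all margins are determinate, so each member of $\cP(\widetilde X)$ has exactly one spectral measure. Therefore, for every $\varphi\in\cP(X)$, the map $H\mapsto\widehat H$ is a bijection from its spectral measures onto its extensions. This proves (a) and the first assertion of (b). An indeterminate margin has infinitely many spectral measures, by convexity. Taking product measures shows that $\prod_if_i(x_i)$ then has infinitely many extensions.
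\end{proof}

\begin{proof}[Proof of (c)]
By the bijection just obtained, the extendable members of $\cC$ are those with a spectral measure. They include $\prod_if_i(x_i)$, and form a closed set by Lemma \ref{basic}(c). A function $\varphi^*$ as in the statement is not extendable. It is therefore enough to prove the approximation assertion.

The plan is to concentrate the spectrum on finitely many lines, to insert the perturbation of Lemma \ref{seed}, and to restore the margins by terms that are carried by the same lines. A nonnegative polynomial vanishing on these lines then sees the perturbation only.

Note that $X_1$ and $X_2$ are balls. Let $w_1,w_2$ be the weights given by Theorem \ref{indet}(b) for $f_1,f_2$. Let $\varphi\in\cC$ have a spectral measure $H$, with marginals $\mu_i$. Fix $0<\delta\le1/6$ and put $c=1-3\delta$.

\smallskip\noindent\emph{Step 1: discretization.}
Choose an integer $R\ge1$ such that $D=\{u\in\Sigma:u_1<R,\ u_2<R\}$ has $H(D)\ge1-\delta$. By Lemma \ref{eval} and Cauchy's estimates, there is a constant $L$ with
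\begin{equation}\label{deriv}
\sup_{-R\le u\le R}\Big|\frac{\mathrm d}{\mathrm du}|G(u)|^2\Big|\le L\,\|G\|_{f_i}^2,\qquad G\in\cT_1,\quad i=1,2.
\end{equation}
Let $h$ be the reciprocal of a positive integer, with $h\le\delta$ and $Lh\le\delta$. Divide $[0,R)$ into half-open intervals of length $h$. Let $Z$ be the finite set of their midpoints, so that $0\notin Z$.

Condition $H$ on $D$, and move each of $u_1$ and $u_2$ to the midpoint of its interval. Call the resulting probability measure $H'$, its marginals $\nu_i$, and put $g_i=\widehat\nu_i\in\cP(X_i)$. Conditioning changes the transform by at most $2\delta$. By (\ref{lip}), rounding changes it by at most $h$ on $I$. Thus
\begin{equation}\label{close}
\|\widehat{H'}-\varphi\|_\infty\le3\delta.
\end{equation}
The conditioned measure is at most $H/(1-\delta)$. For $i\ge3$, this gives $c\,\nu_i\le\mu_i$. For $i=1,2$, together with (\ref{deriv}), it gives
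\begin{equation}\label{room}
c\int|G|^2\dd\nu_i^\circ\le(1-3\delta)\Big(\frac1{1-\delta}+\delta\Big)\|G\|_{f_i}^2\le(1-\delta)\|G\|_{f_i}^2,\qquad G\in\cT_1.
\end{equation}

\smallskip\noindent\emph{Step 2: the perturbation.}
Put
\[
Q(u,v)=\prod_{z\in Z}(u^2-z^2)^2(v^2-z^2)^2,\qquad P(u,v)=Q(u,v)\,M(u/\eps,v/\eps).
\]
Since $Q(0,0)>0$, Lemma \ref{seed} lets us fix $\eps\in(0,1]$ with $\int P\dd\tau_\eps<0$. The $i$th marginal of $\tau_\eps$ is a finitely supported signed measure plus a multiple of $w_i\dd u$. By Theorem \ref{indet}(b) and Lemma \ref{eval}, its integral against $|G|^2$ is at most a constant times $\|G\|_{f_i}^2$. Hence, for a small $\lambda>0$, the marginals $\tau^{(1)},\tau^{(2)}$ of $\tau=\lambda\tau_\eps$ satisfy
\begin{equation}\label{small}
\int|G|^2\dd\tau^{(i)}\le\delta\,\|G\|_{f_i}^2,\qquad G\in\cT_1,\quad i=1,2.
\end{equation}
By Lemmas \ref{seed} and \ref{tb}(b), $\psi=\widehat\tau$ belongs to $\cK(X_1\times X_2)$. Taking $G=1$ gives $0\le\psi(0,0)\le\delta$.

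\smallskip\noindent\emph{Step 3: restoring the margins.}
By (\ref{room}) and (\ref{small}), the measures
\[
\sigma_i=\mu_i^\circ-c\,\nu_i^\circ-\tau^{(i)},\qquad i=1,2,
\]
are $\cT$-positive. By Lemma \ref{tb}(b), their transforms
\[
r_1=f_1-cg_1-\psi(\cdot,0),\qquad r_2=f_2-cg_2-\psi(0,\cdot)
\]
belong to $\cK(X_1)$ and $\cK(X_2)$. Both take the value $b=3\delta-\psi(0,0)\in[2\delta,3\delta]$ at zero. Put $a=c-b$, so that $0\le1-6\delta\le a\le c<1$, and define
\[
\chi(x,t)=\psi(x,t)+r_1(x)g_2(t)+g_1(x)r_2(t).
\]
Then $\chi\in\cK(X_1\times X_2)$, and
\[
\chi(\cdot,0)=f_1-ag_1,\qquad\chi(0,\cdot)=f_2-ag_2,\qquad\chi(0,0)=1-a.
\]
Finally, set
\begin{equation}\label{star}
\varphi^*(x)=a\,\widehat{H'}(x)+\chi(x_1,x_2)\prod_{i=3}^n\frac{f_i(x_i)-ag_i(x_i)}{1-a},\qquad x\in I,
\end{equation}
where an empty product equals one. Each quotient belongs to $\cP(X_i)$, because $a\nu_i\le\mu_i$ for $i\ge3$. So $\varphi^*\in\cK(X)$. For every $i$, the $i$th margin of the second summand in (\ref{star}) is $f_i-ag_i$. Hence $\varphi^*\in\cC$. That summand is bounded in absolute value by $1-a$, and (\ref{close}) gives
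\[
\|\varphi^*-\varphi\|_\infty\le2(1-a)+3\delta\le15\,\delta.
\]

\smallskip\noindent\emph{Step 4: there is no local extension.}
Let $H'_{12}$ be the joint marginal of the first two coordinates of $H'$. The function $\varphi^*(x_1,x_2,0,\dots,0)$ is the transform of
\[
\gamma=\tau+\big(aH'_{12}+\sigma_1\otimes\nu_2+\nu_1\otimes\sigma_2\big).
\]
The measure in parentheses is carried by $(Z\times\R)\cup(\R\times Z)$, where $P$ vanishes. Also $|\tau|$ has moments of all orders. Thus $\int P\dd|\gamma|<\infty$ and $\int P\dd\gamma=\int P\dd\tau<0$. As $P$ is a polynomial in $u^2$ and $v^2$ that is nonnegative on $\R^2$, Lemma \ref{test} shows that $\varphi^*$ has the stated property. Letting $\delta\downarrow0$ completes the proof.
\end{proof}

If only one factor is a ball, at most one margin is indeterminate. Parts (a) and (b) then show that every member of $\cP(X)$ is extendable. The choices $X=\B_d\times\R^{d'}$ and $X=\B_d\times\S^{d'}$ give Theorem 3 of \cite{pfep}, and part (a) adds a sufficient condition for uniqueness in every dimension. On the other hand, every ball carries indeterminate functions, by Theorem \ref{indet}(c). This settles the problem for the full classes.

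\begin{corollary}
Every member of $\cP(X)$ is extendable if and only if at most one factor of $X$ is a ball. In particular, Rudin's theorem fails on $\B_d\times\B_{d'}$ for all $d,d'\ge1$.
\end{corollary}

\cite{pfep} suggest that extensions from $\B_d\times\B_{d'}$ exist, and that the difficulty is to make them multiradial. In fact, any positive definite extension becomes multiradial when averaged over the two orthogonal groups. It is existence that fails.

\subsection{Rectangles without Symmetry}

The construction also applies in the original setting of Devinatz and Eskin. Here a complex-valued function $\varphi$ on $(-1,1)^k$ is called positive definite if the kernel $\varphi(p-q)$ is positive definite on $(-1/2,1/2)^k$.

\begin{theorem}\label{rect}
Let $f_1,f_2$ be continuous positive definite functions on $(-1,1)$, with $f_1(0)=f_2(0)=1$, each having more than one positive definite extension to $\R$. Consider the class of continuous positive definite functions $\varphi$ on $(-1,1)^2$ with $\varphi(\cdot,0)=f_1$ and $\varphi(0,\cdot)=f_2$. The members that have a positive definite extension to $\R^2$ form a nonempty, closed and nowhere dense subset for the uniform norm. Each of them is a uniform limit of members that coincide near the origin with no positive definite function on $\R^2$.
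\end{theorem}

\begin{proof}
Take $\Sigma_i=\R$ and $\omega_i(x,u)=\ee^{\ii xu}$, and read $\mu^\circ$ as $\mu$. Bochner's theorem identifies extensions with spectral measures. Inequality (\ref{lip}) still holds, and both parts of Lemma \ref{tb} are immediate from the definitions. Lemma \ref{basic}(c), the implication (a)$\Rightarrow$(b) of Theorem \ref{indet}, and Lemma \ref{test} with $\Gamma=\gamma$ keep their proofs, which do not use the evenness of any measure. Lemmas \ref{eval} and \ref{seed} are unchanged. The proof of Theorem \ref{main}(c), with $n=2$, now applies with $D=[-R,R)^2$ and with $Z$ the set of midpoints of the intervals $[jh,(j+1)h)\subset[-R,R)$. Again $0\notin Z$.
\end{proof}

Together with Eskin's theorem, this shows that a pair of margins on a rectangle forces extendability if and only if one of them has a unique extension.

\section{Random Fields over Balls cross Bounded Time}\label{sec5}

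Theorem \ref{main} is easy to apply to the usual models. The following statements concern their restrictions to $\B_d$ and hold for all values of the scale parameter.

Mat\'ern correlations, including the exponential, are indeterminate. Indeed, they have a spectral measure with density proportional to $u^{d-1}(\beta^2+u^2)^{-\nu-d/2}$, with $\beta,\nu>0$, and Theorem \ref{indet}(c) applies.

Compactly supported members of $\cP(\R^d)$ are indeterminate as well. Their spectral measure has density $u^{d-1}F(u)$, where $F$ is a nonzero entire function of exponential type that is bounded on $\R$. For such a function, $\log|F(u)|/(1+u^2)$ is integrable \citep[Chapter III]{koosis}.

If $p\mapsto f(\|p\|)$ is real analytic near the origin, then $f$ is determinate, because a characteristic function that is analytic near the origin is determined by its values there. This covers the Gaussian model and the Cauchy models $(1+\beta^2x^2)^{-\nu}$.

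\begin{corollary}
Let $f\in\cP(\B_d)$ and $g\in\cP(\B_1)$, and consider centered Gaussian random fields on $\B_d\times\B_1$ with covariance function in $\cC(f,g)$.

(a). If $f$ or $g$ is determinate, each such field has the law of the restriction of a stationary Gaussian field on $\R^d\times\R$ with a multiradial covariance function.

(b). If both are indeterminate, for instance if both are exponential, one of these fields has the following property: on no nonempty open set does it agree in law with a stationary field on $\R^d\times\R$.
\end{corollary}

\begin{proof}
Part (a) follows from Theorem \ref{main}(a) and (b). For (b), take the field whose covariance is a function $\varphi^*$ from Theorem \ref{main}(c). If a stationary field agreed with it in law on an open set $U$, its covariance would equal $\varphi^*(\|p\|,|t|)$ on $U-U$, which is a neighborhood of the origin.
\end{proof}

\subsection{A worked example: linear margins}

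Determinacy is not only a matter of smoothness. Consider the linear models of \cite{gneiting},
\[
f_{d,\alpha}(x)=1-\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d+1)/2)}\,\alpha x,\qquad0\le x<1,\quad0<\alpha\le2,
\]
which belong to $\cP(\B_d)$. We have $f_{d,\alpha}=T_df_{1,\alpha}$, with $f_{1,\alpha}(x)=1-\alpha x$. As $T_d$ is injective, the two functions have the same spectral measures.

If $\alpha=2$, letting $x\uparrow1$ shows that any spectral measure $\mu$ satisfies $\int\cos u\dd\mu(u)=-1$. So $\mu$ is carried by the odd multiples of $\pi$. Its cosine transform is then continuous, even and $2$-periodic, and is determined by its values on $[0,1)$. Thus $f_{d,2}$ is determinate.

If $0<\alpha<2$, then $1-\alpha x$ is a convex combination of $1-x$, with positive weight, and of either $1$ or $1-2x$. The function $1-x$ is the restriction of the compactly supported triangular model, and is indeterminate. By Lemma \ref{basic}(a), $f_{1,\alpha}$ is indeterminate, and so is $f_{d,\alpha}$.

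Consequently, for $0<\alpha,\alpha'\le2$, all multiradial correlation functions on $\B_d\times\B_{d'}$ with margins $f_{d,\alpha}$ and $f_{d',\alpha'}$ are extendable if and only if $\max(\alpha,\alpha')=2$.

\end{document}
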